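\documentclass[a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{numbers,sort&compress}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\rm T}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Ma}{\mathcal M_\alpha}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Lyapunov inequalities with non-gradient multipliers for nabla discrete fractional order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard Lyapunov inequalities for nabla differences of order $\alpha\in(0,1)$ multiply the system equation by the gradient of a convex function, so the resulting stability conditions do not depend on $\alpha$. This paper shows that, once an explicit nonnegative memory functional is included, the multiplier may also contain any nonlinear $C^1$ field whose Jacobian has symmetric part at least a constant matrix $P\succeq0$ and skew-symmetric part at most $\cot(\alpha\pi/2)$ relative to $P$. The inequality holds for the Caputo, Riemann--Liouville and Gr\"unwald--Letnikov definitions and contains the convex inequality. In dimension at least two, the constant is optimal, $P$ cannot be allowed to depend on the state, and the memory term cannot be dropped. Under a dissipation condition of linear rate, global asymptotic stability follows, also for systems whose integer order counterpart is unstable. For strongly monotone fields of bounded curl, a stability criterion with an optimal constant is obtained for orders between one and two. Three examples are worked out.
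\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

Fractional differences describe discrete time processes with long memory, and they also arise when fractional differential equations are discretized. For nonlinear models of this kind, stability is usually studied by the fractional Lyapunov direct method \cite{Li2009}; see \cite{Shi2026} for a recent treatment of its general continuous time form. As there is no simple chain rule, the method needs an inequality that links the Lyapunov function to the system equation.

For the square of the state, such an inequality was found in \cite{Alikhanov2010,Aguila2014}. Wei, Chen, Liu and Wang \cite{Wei2019} proved five inequalities for powers and quadratic forms, under each of the nabla Caputo, Riemann--Liouville and Gr\"unwald--Letnikov definitions. Polynomial versions for $h$-differences appear in \cite{Liu2020}. These are instances of a convexity inequality, established in continuous time in \cite{Chen2017,Tuan2018}. Its nabla form is
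\begin{equation}\label{convex}
\nabla^\alpha V(x(k))\le \zeta\T(k)\nabla^\alpha x(k),\qquad \zeta(k)\in\partial V(x(k)),
\end{equation}
for $0<\alpha<1$ and convex $V$ with $V(0)=0$. The most general statement known to us, which covers nonsmooth $V$ and tempered differences, is \cite[Theorems 3.6 and 3.7]{Wei2022}. We call the vector paired with $\nabla^\alpha x(k)$ the \emph{multiplier}.

Inequality (\ref{convex}) has a limitation that no choice of $V$ removes. For the system $\nabla^\alpha x=f(x)$ it leads to the condition $\zeta\T f<0$, which makes $V$ a Lyapunov function of $\dot x=f(x)$ as well. Yet lowering the order can stabilize a system: in the linear case it is enough that the eigenvalues satisfy $|\arg\lambda|>\alpha\pi/2$ \cite{Matignon1996}. For linear systems this effect is captured by matrix inequalities with a nonsymmetric unknown \cite{Farges2010}, which can be read as a linear multiplier that is not a gradient. For nonlinear maps the corresponding positivity theory is that of Zames and Falb \cite{Zames1968}, whose multivariable form again requires the gradient of a convex potential \cite{Safonov2000}. We know of no result that determines how much curl a nonlinear multiplier may have at a given order.

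This paper gives such a result. Its contributions are as follows.
\begin{enumerate}[i)]
\item Inequality (\ref{convex}), and with it Theorems 1--3 of \cite{Wei2019}, is extended to multipliers $\zeta+g$, at the price of a nonnegative memory term that vanishes for $g=0$. The $C^1$ field $g$ may be nonlinear and need not be globally Lipschitz. Its Jacobian must have symmetric part at least a constant matrix $P\succeq0$ and skew-symmetric part at most $\cot(\alpha\pi/2)$ relative to $P$ (Theorem \ref{T1}).
\item The constant $\cot(\alpha\pi/2)$ is shown to be optimal, and the constancy of $P$ and the memory term are shown to be needed (Theorem \ref{T2}).
\item Order dependent criteria for global asymptotic stability are derived, for orders in $(0,1)$ under a dissipation condition of linear rate, and for orders in $(1,2)$ when the field is strongly monotone with bounded curl (Theorems \ref{T3} and \ref{T4}).
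\end{enumerate}

Section \ref{S2} contains the definitions and two lemmas. The four theorems are proved in Section \ref{S3} and applied in Section \ref{S4}. Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}

After a shift of time we may take $a\in\Z$. Write $\N_a=\{a,a+1,\ldots\}$ and $\nabla x(k)=x(k)-x(k-1)$.

\begin{definition}[see \cite{Wei2019}]\label{D1}
The Gr\"unwald--Letnikov difference of order $\gamma\in\R$ is
\[
{}^{\rm G}_a\nabla_k^\gamma x(k)=\sum_{j=0}^{k-a}(-1)^j\binom{\gamma}{j}x(k-j),
\]
an empty sum being zero. For $\gamma\in(n-1,n)$, $n\in\Z_+$, the Riemann--Liouville and Caputo differences are
\[
{}^{\rm R}_a\nabla_k^\gamma x(k)=\nabla^n\,{}^{\rm G}_a\nabla_k^{\gamma-n}x(k),\qquad
{}^{\rm C}_a\nabla_k^\gamma x(k)={}^{\rm G}_a\nabla_k^{\gamma-n}\nabla^n x(k).
\]
\end{definition}

The operator ${}^{\rm G}_a\nabla_k^\gamma$ multiplies the generating function $\sum_{n\ge0}x(a+n)z^n$ by $(1-z)^\gamma$. Hence the Riemann--Liouville and Gr\"unwald--Letnikov differences agree on $\N_a$. (In \cite{Wei2019} the former is given the value $0$ at the single instant $k=a$; we keep the value given by Definition \ref{D1}.)

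Throughout the paper,
\[
0<\alpha<1,\qquad \tau=\cot(\alpha\pi/2).
\]
Put $(1-z)^\alpha=1-\sum_{j\ge1}w_jz^j$ and $(1-z)^{\alpha-1}=\sum_{n\ge0}c_nz^n$. Then $c_n=\prod_{i=1}^n(1-\alpha/i)$ and $w_j=c_{j-1}-c_j=\alpha c_{j-1}/j$. It follows that $w_1=\alpha$, $\sum_jw_j=1$ and
\begin{equation}\label{weights}
0<c_n\le(n+1)^{-\alpha},\qquad 0<w_j\le j^{-1-\alpha},\qquad w_{j+1}\ge\tfrac{1-\alpha}{2}w_j .
\end{equation}
Set $b=x(a-1)$ for the Caputo definition and $b=0$ for the other two, and extend $x$ by $x(j)=b$ for $j<a$. All three differences then take the form
\begin{equation}\label{unified}
\nabla^\alpha x(k)=\sum_{j\ge1}w_j[x(k)-x(k-j)].
\end{equation}
We use (\ref{unified}) for any sequence on $\Z$ that is bounded on left half-lines.

The next representation is the discrete form of the frequency distributed model \cite{Trigeassou2011}. Let $\nu({\rm d}r)=\pi^{-1}\sin(\pi\alpha)r^{-\alpha}(1-r)^{\alpha-1}{\rm d}r$, a probability measure on $(0,1)$. The Beta integral gives $c_n=\int r^n\nu({\rm d}r)$, so $w_j=\int(1-r)r^{j-1}\nu({\rm d}r)$. For $0<r<1$ define $u_r(k)=b$ for $k<a$ and
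\begin{equation}\label{states}
u_r(k)=ru_r(k-1)+(1-r)x(k),\qquad h_r(k)=x(k)-u_r(k-1).
\end{equation}
Then $\nabla u_r=(1-r)h_r$ and $u_r(k-1)=\sum_{j\ge1}(1-r)r^{j-1}x(k-j)$. Therefore
\begin{equation}\label{diffusive}
\nabla^\alpha x(k)=\int_0^1h_r(k)\,\nu({\rm d}r),\qquad
(1-z)^\alpha=\int_0^1\frac{1-z}{1-rz}\,\nu({\rm d}r)\quad(|z|\le1).
\end{equation}

Let $\mathcal D\subset\R^\kappa$ be an open convex set containing $0$. For a $C^1$ field $g:\mathcal D\to\R^\kappa$ with Jacobian $g'$, put $S_g=\frac12[g'+(g')\T]$ and $\Omega_g=\frac12[g'-(g')\T]$. For a real symmetric $P\succeq0$ and $v\in\mathbb C^\kappa$, put $|v|_P=(\bar v\T Pv)^{1/2}$. The spectral norm is denoted by $\|\cdot\|$.

\begin{definition}\label{D2}
A $C^1$ field $g:\mathcal D\to\R^\kappa$ belongs to $\Ma$ if there is a constant real symmetric matrix $P\succeq0$ such that
\begin{equation}\label{class}
S_g(y)\succeq P,\qquad |v_1\T\Omega_g(y)v_2|\le\tau|v_1|_P|v_2|_P
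\end{equation}
for all $y\in\mathcal D$ and $v_1,v_2\in\R^\kappa$.
\end{definition}

For instance, $g\in\Ma$ whenever $S_g\succeq\mu I$ and $\|\Omega_g\|\le\mu\tau$ for some $\mu\ge0$. No upper bound on $S_g$ is imposed.

The first lemma bounds the circulation of a nonlinear field around a polygon by a quadratic form. It adapts the classical idea of bounding the area spanned by a curve by the Dirichlet energy of its harmonic extension \cite{Douglas1931}. We write $\hat u(\xi)=\sum_ju(j)\ee^{-\ii j\xi}$, and $[y_0,y_1]$ for the oriented segment from $y_0$ to $y_1$.

\begin{lemma}\label{L1}
Let $g$ satisfy (\ref{class}) and $g(0)=0$, and let $u:\Z\to\mathcal D$ be absolutely summable. Then
\[
\Big|\sum_{j\in\Z}\int_{[u(j-1),u(j)]}g\T(y)\dd y\Big|
\le\frac{\tau}{2\pi}\int_{-\pi}^{\pi}|1-\ee^{-\ii\xi}|\,|\hat u(\xi)|_P^2\dd\xi .
\]
\end{lemma}

\begin{proof}
The convex hull $\mathcal K$ of $\{0\}\cup u(\Z)$ is a compact subset of $\mathcal D$. Let $\Lambda$ be the convolution operator with symbol
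\[
\hat\Lambda(\xi)=|1-\ee^{-\ii\xi}|=\frac4\pi\Big(1-\sum_{j\ne0}\frac{\ee^{-\ii j\xi}}{4j^2-1}\Big).
\]
Since $\sum_{j\neq0}(4j^2-1)^{-1}=1$, we have $\Lambda=\frac4\pi(I-\Pi)$, where $\Pi$ is convolution with a probability distribution. So $\ee^{-t\Lambda}$ is also convolution with a probability distribution for $t\ge0$. Thus $U(t,\cdot)=\ee^{-t\Lambda}u$ takes values in $\mathcal K$, and it is a smooth function of $t$ with values in $\ell^1$.

For $0\le s\le1$ put $Y_j(t,s)=(1-s)U(t,j-1)+sU(t,j)$, and let
\[
\mathcal I(t)=\sum_j\int_0^1g\T(Y_j)\,\partial_sY_j\dd s .
\]
The quantity to be estimated is $|\mathcal I(0)|$. Differentiation gives
\[
\partial_t[g\T(Y_j)\partial_sY_j]-\partial_s[g\T(Y_j)\partial_tY_j]=2(\partial_sY_j)\T\Omega_g(Y_j)\,\partial_tY_j .
\]
By (\ref{class}), the right side is at most $\tau(|\partial_sY_j|_P^2+|\partial_tY_j|_P^2)$ in modulus. Integrate over $[0,T]\times[0,1]$ and sum over $j$. The boundary terms at $s=0$ and $s=1$ are absolutely summable and cancel. Using the convexity of $|\cdot|_P^2$ and then Parseval's identity, we get
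\begin{align*}
|\mathcal I(T)-\mathcal I(0)|&\le\tau\int_0^T\sum_j\big(|U(t,j)-U(t,j-1)|_P^2+|\partial_tU(t,j)|_P^2\big)\dd t\\
&=\frac{\tau}{2\pi}\int_{-\pi}^\pi\int_0^T2\hat\Lambda^2\ee^{-2t\hat\Lambda}\dd t\;|\hat u|_P^2\dd\xi
\le\frac{\tau}{2\pi}\int_{-\pi}^\pi\hat\Lambda\,|\hat u|_P^2\dd\xi .
\end{align*}
Finally, $|g(y)|\le C|y|$ on $\mathcal K$, so $|\mathcal I(T)|\le4C\sum_j|U(T,j)|^2$. This tends to $0$ as $T\to\infty$, by Parseval's identity and dominated convergence.
\end{proof}

The second lemma turns estimates over time windows into a pointwise estimate. It will replace the comparison principle.

\begin{lemma}\label{L2}
Let $E\ge0$ and $q$ be real sequences on $\Z$, bounded on left half-lines. Suppose that, for some $K>0$ and all $l\le k$,
\begin{equation}\label{window}
\sum_{j=l}^kq(j)\ge-K\sum_{j=l}^k\sum_{i<l}w_{j-i}[E(j)+E(i)].
\end{equation}
Then for every $\lambda>0$ there is $C=C(\alpha,K,\lambda)$ such that, for all $k$,
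\[
E(k)\le C\sum_{j\le k}(k-j+1)^{-1-\alpha}\max\{q(j)+\lambda E(j),0\}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and $N\ge1$, and put $m_j=[1+(k-j)/N]^{-1-\alpha}$ for $j\le k$. Multiplying (\ref{window}) by $m_l-m_{l-1}>0$ and summing over $l\le k$ gives
\begin{equation}\label{weighted}
\sum_{j\le k}m_jq(j)\ge-K\sum_{i<j\le k}w_{j-i}(m_j-m_i)[E(j)+E(i)].
\end{equation}
Write $n=j-i$ and $\theta_n=\min\{1,n/N\}$, and note that $m_j/m_i\le[1+n/(N+k-j)]^2$. For the terms with $E(j)$ we use $m_j-m_i\le2\theta_nm_j$. For the terms with $E(i)$ there are two cases. If $n\le(N+k-i)/2$, then $N+k-j\ge\max\{n,N\}$, so $m_j-m_i\le3\theta_nm_i$. Otherwise (\ref{weights}) gives $w_n\le4N^{-1-\alpha}m_i$, and we use $\sum_jm_j\le2N/\alpha$. The double sum in (\ref{weighted}) is therefore at most
\[
\Big(5\sum_{n\ge1}w_n\theta_n+\frac{8}{\alpha}N^{-\alpha}\Big)\sum_{j\le k}m_jE(j).
\]
The factor in parentheses tends to $0$ as $N\to\infty$. Choose $N$ so that it is at most $\lambda/(2K)$. Then
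\[
\tfrac\lambda2E(k)\le\tfrac\lambda2\sum_{j\le k}m_jE(j)\le\sum_{j\le k}m_j[q(j)+\lambda E(j)],
\]
and the claim follows from $m_j\le N^{1+\alpha}(k-j+1)^{-1-\alpha}$.
\end{proof}

\section{Main Results}\label{S3}

We first prove the new inequality and its sharpness, and then derive the stability criteria.

\subsection{Lyapunov inequalities}

\begin{theorem}\label{T1}
Let $\nabla^\alpha$ be the Caputo, Riemann--Liouville or Gr\"unwald--Letnikov difference of order $\alpha\in(0,1)$, with $b=x(a-1)$ in the first case and $b=0$ otherwise. Let $V:\mathcal D\to\R$ be convex with $V(0)=0$, and let $g\in\Ma$ with matrix $P$. For a sequence $x$ in $\mathcal D$ define $u_r,h_r$ by (\ref{states}) and put
\begin{gather*}
W(k)=\int_0^1\sum_{j=a}^k\omega_r(j)\,\nu({\rm d}r),\\
\omega_r(j)=\frac1{1-r}\int_{[u_r(j-1),u_r(j)]}[g(y)-g(b)]\T{\rm d}y+\frac{1+r}2|h_r(j)|_P^2 .
\end{gather*}
Then $W(a-1)=0$, and for all $k\in\N_a$ and $\zeta(k)\in\partial V(x(k))$,
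\begin{gather}
\nabla^\alpha V(x(k))+\nabla W(k)\le[\zeta(k)+g(x(k))-g(b)]\T\,\nabla^\alpha x(k),\label{main}\\
W(k)\ge0.\label{positive}
\end{gather}
\end{theorem}

\begin{proof}
i) The convex part is the known argument \cite{Wei2022}. Multiplying
\[
V(x(k))-V(x(k-j))\le\zeta\T(k)[x(k)-x(k-j)]
\]
by $w_j$ and summing over $j$ gives (\ref{convex}). The remaining assertions involve only $g$. They are unchanged when $x$, $\mathcal D$ and $g$ are replaced by $x-b$, $\mathcal D-b$ and $g(\cdot+b)-g(b)$. So assume from now on that $b=0$ and $g(0)=0$.

ii) The points $u_r(k-1)$, $u_r(k)$ and $x(k)$ lie on one segment in $\mathcal D$. Write $h=h_r(k)$ and $y_s=u_r(k-1)+s(1-r)h$ for $0\le s\le1$. Then
\[
\omega_r(k)=\int_0^1g\T(y_s)h\dd s+\frac{1+r}{2}|h|_P^2 .
\]
This is continuous and bounded in $r$, so $W$ is well defined. Since $x(k)-y_s=[1-s(1-r)]h$ and $S_g\succeq P$,
\[
[g(x(k))-g(y_s)]\T h\ge[1-s(1-r)]\,|h|_P^2 .
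\]
Integration in $s$ yields
\begin{equation}\label{step}
\omega_r(k)\le g\T(x(k))h_r(k).
\end{equation}
Integrating against $\nu$ and using (\ref{diffusive}), we obtain $\nabla W(k)\le g\T(x(k))\nabla^\alpha x(k)$. Together with i), this proves (\ref{main}).

iii) To prove (\ref{positive}), fix $k$. As $W(k)$ does not involve later values of $x$, we may set $x(j)=0$ for $j>k$. Then $\omega_r(j)\le0$ for $j>k$ by (\ref{step}), and $\omega_r(j)=0$ for $j<a$. The sequences $u_r$ and $h_r$ decay geometrically, and with $z=\ee^{-\ii\xi}$,
\[
\hat u_r=\frac{1-r}{1-rz}\,\hat x,\qquad \hat h_r=\frac{1-z}{1-rz}\,\hat x .
\]
Lemma \ref{L1} applied to $u_r$, together with Parseval's identity, gives
\begin{equation}\label{freq}
\sum_{j=a}^k\omega_r(j)\ge\sum_{j\in\Z}\omega_r(j)\ge\frac1{2\pi}\int_{-\pi}^\pi H_r(\xi)\,|\hat x(\xi)|_P^2\dd\xi,
\end{equation}
where
\[
H_r(\xi)=\frac{\frac{1+r}2|1-z|^2-\tau(1-r)|1-z|}{|1-rz|^2}.
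\]
This function is even in $\xi$. It is uniformly bounded, because $1-r\le|1-rz|$ and $|1-z|\le2|1-rz|$. By (\ref{freq}) and Fubini's theorem, it suffices to show that $\int H_r(\xi)\nu({\rm d}r)\ge0$ for $0<\xi<\pi$.

iv) Put $\eta=(\pi-\xi)/2\in(0,\pi/2)$. Then $1-z=|1-z|\ee^{\ii\eta}$, and
\[
\frac{1-z}{1-rz}=\frac{\frac{1+r}{2}|1-z|^2+\ii(1-r)|1-z|\sin\eta}{|1-rz|^2}.
\]
So $H_r(\xi)$ is the real part of this quotient minus $\tau/\sin\eta$ times its imaginary part. By (\ref{diffusive}),
\[
\int_0^1H_r(\xi)\,\nu({\rm d}r)=|1-z|^\alpha\Big(\cos\alpha\eta-\tau\,\frac{\sin\alpha\eta}{\sin\eta}\Big).
\]
The logarithmic derivative of $\sin\alpha\eta/\sin\eta$ is $\alpha\cot\alpha\eta-\cot\eta$, which is positive because $t\cot t$ decreases on $(0,\pi/2)$. Hence $\sin\alpha\eta/\sin\eta\le\sin(\alpha\pi/2)$, and the expression in parentheses is at least $\cos\alpha\eta-\cos(\alpha\pi/2)\ge0$. This proves (\ref{positive}).
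\end{proof}

The following special cases are the non-gradient counterparts of (16), (15) and (18) in \cite{Wei2019}, in that order.

\begin{corollary}\label{C1}
Let $b=0$ and $k\in\N_a$. If $g\in\Ma$ and $g(0)=0$, then
\begin{equation}\label{summed}
\sum_{j=a}^kg\T(x(j))\nabla^\alpha x(j)\ge0,\qquad \sum_{j=a}^kx\T(j)\nabla^\alpha g(x(j))\ge0 .
\end{equation}
If $P\succ0$, $Q\T=-Q$ and $\vartheta=\|P^{-1/2}QP^{-1/2}\|/\tau\le1$, then
\[
(1-\vartheta)\nabla^\alpha[x\T(k)Px(k)]+\nabla W(k)\le2x\T(k)(P+Q)\nabla^\alpha x(k)
\]
with some $W\ge0$ such that $W(a-1)=0$.
\end{corollary}

\begin{proof}
Summing (\ref{main}) with $V=0$ gives the first inequality. The second is the first applied to the reversed sequence $x(k),\ldots,x(a)$. For the third, take $V(y)=(1-\vartheta)y\T Py$ and $g(y)=2(\vartheta P-Q)y$, which satisfies (\ref{class}) with the matrix $2\vartheta P$.
\end{proof}

\begin{remark}\label{R1}
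For $g=0$ and $P=0$ we have $W=0$, and (\ref{main}) is (\ref{convex}). The five inequalities of \cite{Wei2019} follow by taking $V(y)=y^2$ along $x^m$, $V(y)=|y|^{p/(p-1)}$ along $x^{p-1}$, and $V(y)=|y|^p$, $y^{2^m}$, $y\T Py$ along $x$. Here $p=2m/n$, and $x^p$, $x^{p-1}$ are read as $|x|^p$, $|x|^{p-1}\operatorname{sgn}x$. The constant $g(b)$ can be removed from the right side of (\ref{main}) by adding $g\T(b)y$ to $V(y)$.
\end{remark}

We next show that the restrictions in Theorem \ref{T1} are not artifacts of its proof. Fix the definition and the value $b$. Call a $C^1$ field $\phi:\mathcal D\to\R^\kappa$ \emph{admissible} if there is a function $V$ with $V(0)=0$, not necessarily convex, such that for every sequence $x$ in $\mathcal D$ some sequence $W$, bounded below, satisfies
\[
\nabla^\alpha V(x(k))+\nabla W(k)\le\phi\T(x(k))\nabla^\alpha x(k),\qquad k\in\N_a .
\]
By Theorem \ref{T1} and Remark \ref{R1}, every field in $\Ma$ is admissible.

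\begin{theorem}\label{T2}
Let $0<\alpha<1$.
\begin{enumerate}[i)]
\item Every admissible field $\phi$ satisfies
\begin{equation}\label{pointwise}
S_\phi(y)\succeq0,\qquad |v_1\T\Omega_\phi(y)v_2|\le\tau|v_1|_{S_\phi(y)}|v_2|_{S_\phi(y)}
\end{equation}
for all $y,v_1,v_2$. Hence a linear field is admissible if and only if it belongs to $\Ma$, and for $\kappa\ge2$ the constant $\tau$ in (\ref{class}) cannot be increased.
\item For every $\varepsilon>0$ there is a smooth field on a half-plane that satisfies (\ref{pointwise}) with $\varepsilon$ in place of $\tau$ and is not admissible for $b=0$. Hence $P$ in (\ref{class}) cannot be allowed to depend on $y$, even with a smaller positive constant.
\item Let $\phi$ be $C^1$ and $M\ge0$. Suppose that for every sequence $x$ in $\mathcal D$ there is a sequence $U\ge0$, equal to $M$ before time $a$, such that $\nabla^\alpha U(k)\le\phi\T(x(k))\nabla^\alpha x(k)$ on $\N_a$. Then $\phi$ is the gradient of a convex function. Hence $\nabla W$ cannot be dropped from (\ref{main}), even if the Lyapunov function is allowed to depend on the whole history.
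\end{enumerate}
\end{theorem}

\begin{proof}
Write $q(k)=\phi\T(x(k))\nabla^\alpha x(k)$. A sequence $U$ that is constant before time $a$ satisfies
\begin{equation}\label{sum}
\sum_{j=a}^k\nabla^\alpha U(j)=\sum_{j=a}^kc_{k-j}[U(j)-U(a-1)].
\end{equation}
If $U$ is bounded below, the right side is at least $-o(k)$. Now let $x$ be periodic on $\N_a$. Under admissibility, or under the hypothesis of iii), (\ref{sum}) gives $\sum_{j=a}^kq(j)\ge-o(k)$. Replacing $x$ by its periodic extension to $\Z$ changes $\nabla^\alpha x(k)$ by $O(c_{k-a})$. So in both cases
\begin{equation}\label{mean}
\text{the mean of $q$ is nonnegative for every periodic } x:\Z\to\mathcal D .
\end{equation}

i) Take $\xi=2\pi/n$ with $n\ge3$, $\eta=(\pi-\xi)/2$ and $x(k)=y+\delta\operatorname{Re}[\ee^{\ii k\xi}(v_1+\ii v_2)]$. Then $\nabla^\alpha x(k)=\delta\operatorname{Re}[(1-\ee^{-\ii\xi})^\alpha\ee^{\ii k\xi}(v_1+\ii v_2)]$, which has mean zero. Expanding $\phi$ at $y$, with $S=S_\phi(y)$ and $\Omega=\Omega_\phi(y)$, shows that the mean of $q$ is
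\[
\tfrac12\delta^2|1-\ee^{-\ii\xi}|^\alpha\big[(v_1\T Sv_1+v_2\T Sv_2)\cos\alpha\eta+2v_1\T\Omega v_2\sin\alpha\eta\big]+o(\delta^2).
\]
Let $\delta\to0$ and then $n\to\infty$. By (\ref{mean}),
\[
\tau(v_1\T Sv_1+v_2\T Sv_2)+2v_1\T\Omega v_2\ge0 .
\]
Taking $v_2=0$ gives $S\succeq0$. Replacing $(v_1,v_2)$ by $(tv_1,\pm v_2/t)$ and optimizing over $t>0$ gives (\ref{pointwise}). For a linear field, (\ref{pointwise}) is (\ref{class}) with $P=S_\phi$. In particular, $y\mapsto y+Qy$ with $Q\T=-Q$ is not admissible when $\|Q\|>\tau$.

ii) Let $\sigma=\varepsilon^2/(2+\varepsilon^2)$ and $\mathcal D=\{y\in\R^2:y_2>-1\}$. With $s=1+y_2$, put
\[
\phi(y)=\big(y_1s^\sigma,\;-\tfrac\sigma2y_1^2s^{\sigma-1}\big)\T .
\]
Then $S_\phi=\operatorname{diag}\big(s^\sigma,\frac12\sigma(1-\sigma)y_1^2s^{\sigma-2}\big)$, and the off-diagonal entries of $\Omega_\phi$ have modulus $\sigma|y_1|s^{\sigma-1}=\varepsilon(\det S_\phi)^{1/2}$. In the plane $(\det S)^{1/2}|\det(v_1,v_2)|\le|v_1|_S|v_2|_S$, so (\ref{pointwise}) holds with $\varepsilon$.

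Let $x$ have period $n$, with successive values $(1,0)\T$, $(\alpha/2,R)\T$, $0,\ldots,0$, where $R>0$. Since $\phi(0)=0$ and $w_1=\alpha$, the sum of $q$ over a period converges, as $n\to\infty$, to
\[
1-\tfrac14\alpha^2(1+R)^\sigma-\tfrac18\sigma\alpha^2R(1+R)^{\sigma-1}.
\]
This is negative for large $R$, so (\ref{mean}) fails.

iii) The proof of i) used only (\ref{mean}), so $S_\phi\succeq0$. It remains to show that $\phi$ has zero circulation around every loop through $b$. Let $\gamma:[0,\infty)\to\mathcal D$ be Lipschitz, with $\gamma(0)=b$ and $\gamma(t)=b$ for $t\ge1$. Put $F(t)=\int_1^t\phi\T(\gamma(s))\gamma'(s)\dd s$. As $\phi\circ\gamma$ is Lipschitz,
\[
\big|\phi\T(\gamma(t))[\gamma(t)-\gamma(s)]-[F(t)-F(s)]\big|\le C|t-s|^2 .
\]
Fix $k>a$, and set $T=\log(k-a+2)$ and $t_n=T^{-1}\log(n+1)$. Define $x(k-n)=\gamma(t_n)$ and $Z(k-n)=F(t_n)$ for $n\ge0$, and let $x=b$ after time $k$. Then $x=b$ and $Z=0$ before time $a$. By (\ref{unified}),
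\[
|q(k-n)-\nabla^\alpha Z(k-n)|\le\frac{C}{T^2}\sum_{j\ge1}w_j\log^2\Big(1+\frac{j}{n+1}\Big)\le\frac{C'}{T^2}(n+1)^{-\alpha}.
\]
The last step uses (\ref{weights}), together with $\log^2(1+t)\le t^2$ for $t\le1$ and $\log^2(1+t)=O(t^{\alpha/2})$ for $t\ge1$.

Write $(1-z)^{-\alpha}=\sum_np_nz^n$, so that $0<p_n=O((n+1)^{\alpha-1})$. Convolution with $(p_n)$ inverts $\nabla^\alpha$ up to the initial value. Hence
\[
-M\le U(k)-M\le\sum_{n=0}^{k-a}p_nq(k-n)=Z(k)+O(1/T).
\]
Since $Z(k)=F(0)=-\oint_\gamma\phi\T{\rm d}y$, letting $k\to\infty$ gives $\oint_\gamma\phi\T{\rm d}y\le M$. The loop may be traversed any number of times in either direction, so its circulation is zero.
\end{proof}

\begin{remark}\label{R2}
Part iii) is a fractional analogue of Rockafellar's characterization of convex gradients by cyclic monotonicity \cite{Rockafellar1966}. Parts i) and ii) show that the pointwise condition (\ref{pointwise}) is necessary for admissibility but not sufficient.
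\end{remark}

\subsection{Stability criterion}

From now on $\mathcal D=\R^\kappa$. Consider
\begin{equation}\label{system}
\nabla^\alpha x(k)=f(k,x(k)),\qquad f(k,0)=0 .
\end{equation}
In the Caputo case $x(a-1)$ is given and (\ref{system}) holds on $\N_a$. In the other two cases $x(a)$ is given and (\ref{system}) holds on $\N_{a+1}$. The equation is implicit, and the statements below concern every solution.

\begin{theorem}\label{T3}
Let $V\ge0$ be convex with $V(0)=0$, let $\zeta(y)\in\partial V(y)$, and let $g\in\Ma$ with $g(0)=0$. Put $\phi=\zeta+g$ and $\mathcal E(y)=V(y)+y\T g(y)$. Suppose that, for some $\lambda>0$,
\begin{equation}\label{dissipation}
\phi\T(y)f(k,y)\le-\lambda\mathcal E(y)\qquad\text{for all $k$ and $y$}.
\end{equation}
Then there is $C=C(\alpha,\lambda)$ such that the solutions of (\ref{system}) satisfy, for $k\in\N_a$,
\[
\mathcal E(x(k))\le
\begin{cases}
C\,\mathcal E(x(a-1))\,(k-a+1)^{-\alpha}&\text{in the Caputo case},\\
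C\,\phi\T(x(a))x(a)\,(k-a+1)^{-1-\alpha}&\text{in the other two cases}.
\end{cases}
\]
If $\mathcal E$ is positive definite, the origin is globally asymptotically stable. If moreover $\mathcal E(y)\ge c|y|^2$ and $|\phi(y)|\le L|y|$ near $0$, with $c,L>0$, then $|x(k)|=O(k^{-\alpha})$ in the Caputo case.
\end{theorem}

\begin{proof}
i) Let $x$ be any sequence that is bounded on left half-lines, and put $e(y)=y\T g(y)\ge0$. Applied to the two-term sequence $x(i),x(j)$, the first inequality of (\ref{summed}) reads
\[
\alpha\, g\T(x(j))x(i)\le e(x(j))+e(x(i)).
\]
Applying the same inequality of (\ref{summed}) to $x(l),\ldots,x(k)$, with initial instant $l$, we get
\begin{align}
\sum_{j=l}^kg\T(x(j))\nabla^\alpha x(j)&\ge-\sum_{j=l}^k\sum_{i<l}w_{j-i}\,g\T(x(j))x(i)\nonumber\\
&\ge-\frac1\alpha\sum_{j=l}^k\sum_{i<l}w_{j-i}[e(x(j))+e(x(i))].\label{gwindow}
\end{align}
From (\ref{convex}), $V\ge0$ and $\sum_jw_j=1$, we also have
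\[
\sum_{j=l}^k\zeta\T(x(j))\nabla^\alpha x(j)\ge\sum_{j=l}^k\nabla^\alpha V(x(j))\ge-\sum_{j=l}^k\sum_{i<l}w_{j-i}V(x(i)).
\]
So $q(j)=\phi\T(x(j))\nabla^\alpha x(j)$ and $E(j)=\mathcal E(x(j))$ satisfy (\ref{window}) with $K=1/\alpha$.

ii) Let $x$ be a solution, extended by $b$. By (\ref{dissipation}), $q(j)+\lambda E(j)\le0$ wherever (\ref{system}) holds. In the Caputo case $q(j)+\lambda E(j)=\lambda\mathcal E(b)$ for $j<a$, and
\[
\sum_{j<a}(k-j+1)^{-1-\alpha}\le(k-a+1)^{-\alpha}/\alpha .
\]
In the other cases only $j=a$ contributes, and $E(a)\le q(a)=\phi\T(x(a))x(a)$ by convexity. Both estimates now follow from Lemma \ref{L2}. The function $\mathcal E$ is continuous, and $\mathcal E(ty)\ge t\mathcal E(y)$ for $t\ge1$. So it is radially unbounded when it is positive definite. As $\phi$ is locally bounded, the estimates then give global asymptotic stability.

iii) For the last assertion, extend a Caputo solution by zero instead of $b$. The extended sequence satisfies $\nabla^\alpha x(j)=f(j,x(j))+c_{j-a}b$ on $\N_a$. Since $x(j)\to0$, for large $j$ we have
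\[
q(j)+\tfrac\lambda2E(j)\le-\tfrac12\lambda c|x(j)|^2+Lc_{j-a}|b||x(j)|\le\frac{L^2|b|^2}{2\lambda c}\,c_{j-a}^2 .
\]
Apply Lemma \ref{L2} with $\lambda/2$ and split the sum at $j=k/2$. Since $2\alpha<1+\alpha$, this gives $E(k)=O(k^{-2\alpha})$.
\end{proof}

\begin{remark}\label{R3}
Let $f(k,y)=Ay$ and $\theta=(1-\alpha)\pi/2$. By \cite{Farges2010}, applied to $A\T$, all eigenvalues of $A$ lie in the sector $|\arg\lambda|>\alpha\pi/2$ if and only if there is a Hermitian $X\succ0$ such that the real matrix $B=\ee^{\ii\theta}X+\ee^{-\ii\theta}\bar X$ satisfies $B\T A+A\T B\prec0$. The field $g(y)=By$ satisfies (\ref{class}) with $P=2\cos\theta\operatorname{Re}X$. Thus Theorem \ref{T3} covers the whole sector, whereas a positive definite $V$ with $g=0$ covers only Hurwitz matrices.
\end{remark}

\subsection{Extension to orders between one and two}

Theorem \ref{T1} can also be applied with $g$ as the system field. This reaches orders that are excluded in (\ref{convex}). Consider
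\begin{equation}\label{high}
\nabla^{1+\alpha}x(k)=-g(x(k)).
\end{equation}
In the Caputo case $x(a-1)$ and $\nabla x(a-1)$ are given and (\ref{high}) holds on $\N_a$. In the other two cases $x(a)$ and $x(a+1)$ are given and (\ref{high}) holds on $\N_{a+2}$.

\begin{theorem}\label{T4}
Let $g:\R^\kappa\to\R^\kappa$ be $C^1$ with $g(0)=0$, $S_g\succeq\mu I$ and $\|\Omega_g\|\le\mu\sigma$, where $\mu>0$ and $0\le\sigma<\cot(\alpha\pi/2)$. Then the origin of (\ref{high}) is globally asymptotically stable under each of the three definitions. For every $\sigma>\cot(\alpha\pi/2)$ there are $\mu>0$ and a planar linear field satisfying these bounds for which the Caputo system has an unbounded solution.
\end{theorem}

\begin{proof}
i) Solutions exist and are unique, since $y\mapsto y+g(y)$ is continuous and strongly monotone. Extend $x|_{\N_a}$ by zero and put $v=\nabla^\alpha x$. Then $\nabla v(k)+g(x(k))=d(k)$ on $\Z$, where $d=0$ before time $a$. In the Caputo case, Definition \ref{D1} gives
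\[
d(k)=c_{k-a}b_1+(c_{k-a}-c_{k-a-1})b_0,\qquad k\in\N_a,
\]
where $b_0,b_1$ are the given values of $x(a-1),\nabla x(a-1)$, and $c_{-1}=0$. In the other cases $d$ is supported on $\{a,a+1\}$. In all cases $d(k)\to0$, and $\sup|d|$ tends to $0$ with the initial data.

Put $\delta=\mu(1-\sigma/\tau)>0$, so that $g_0(y)=g(y)-\delta y$ belongs to $\Ma$. Let $\varepsilon=\frac12\delta\cos(\alpha\pi/2)$ and $E=x\T g(x)\ge\mu|x|^2$. Multiplying the equation by $v+\varepsilon x$, as in Popov's method, gives
\[
q:=(v+\varepsilon x)\T d-\varepsilon E=g_0\T(x)v+v\T\nabla v+x\T(\delta v+\varepsilon\nabla v).
\]
Each of the three terms on the right satisfies an inequality of the form (\ref{window}). For the first, this is (\ref{gwindow}) for $g_0$, as $x\T g_0(x)\le E$. For the second,
\[
\sum_{j=l}^kv\T(j)\nabla v(j)\ge-\tfrac12|v(l-1)|^2\ge-|x(l-1)|^2-\sum_{n\ge1}w_n|x(l-1-n)|^2,
\]
which is at least $-K\sum_{i<l}w_{l-i}E(i)$ for a suitable $K$, by (\ref{weights}). In the third term, $\delta v+\varepsilon\nabla v$ is a causal convolution of $x$ with symbol $(1-z)^\alpha[\delta+\varepsilon(1-z)]$. On $|z|=1$ the real part of this symbol is at least $|1-z|^\alpha[\delta\cos(\alpha\pi/2)-2\varepsilon]=0$. So the contribution of $x(l),\ldots,x(k)$ alone is nonnegative, by Parseval's identity. The coefficient at lag $n\ge1$ is $O(w_n)$ by (\ref{weights}), so the remaining terms are bounded as in (\ref{window}).

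Put $X(k)=\max_{j\le k}|x(j)|$, so that $|v(j)|\le2X(k)$ for $j\le k$. Lemma \ref{L2} with $\lambda=\varepsilon$ gives
\[
|x(k)|^2\le CX(k)\sum_{j=a}^k(k-j+1)^{-1-\alpha}|d(j)|,
\]
with $C$ independent of the solution. Taking the maximum over earlier times gives $X(k)\le C'\sup|d|$, which proves stability and boundedness. As $d(k)\to0$, the same estimate then gives $x(k)\to0$.

ii) Identify $\R^2$ with $\mathbb C$, and take $g(y)=\mu(1+\ii\sigma)y$, $b_0=1$ and $b_1=0$. The generating function of the solution is
\[
\frac{(1-z)^\alpha}{(1-z)^{1+\alpha}+\mu(1+\ii\sigma)} .
\]
If $\sigma>\tau$, then $|\arg(-1-\ii\sigma)|<(1+\alpha)\pi/2$. So the denominator has a zero $z_0$ for which $|\arg(1-z_0)|$ is less than $\pi/2$ and independent of $\mu$, while $|1-z_0|\to0$ as $\mu\to0$. For small $\mu$ this pole lies in the open unit disc, and the solution is unbounded.
\end{proof}

\section{Illustrative Examples}\label{S4}

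The three examples below are verified analytically. In the first two, the origin repels the solutions of $\dot x=f(x)$, so no positive definite function decreases along $f$ and (\ref{convex}) gives no stability criterion. In the third, the order exceeds one.

\begin{example}\label{E1}
Consider the van der Pol--Duffing system
\[
\begin{cases}
{}^{\rm C}_a\nabla_k^\alpha x_1(k)=\rho\,[\mu x_1(k)-x_1^3(k)+x_2(k)],\\
{}^{\rm C}_a\nabla_k^\alpha x_2(k)=-\rho\,[x_1(k)+x_1^3(k)],
\end{cases}
\]
with $\rho>0$ and $0<\mu<2\cos(\alpha\pi/2)$. Choose $\sigma$ with $\mu<\sigma<2\cos(\alpha\pi/2)$, and put
\[
V(y)=\tfrac14y_1^4,\qquad g(y)=(y_1-\varepsilon y_2,\;\sigma y_1+y_2)\T .
\]
With $P=S_g$, condition (\ref{class}) reads $(\sigma+\varepsilon)^2\le\tau^2[4-(\sigma-\varepsilon)^2]$. This holds strictly at $\varepsilon=0$, hence for small $\varepsilon>0$. Moreover,
\begin{align*}
\rho^{-1}\phi\T f&=-(y_1+y_1^3)[(\sigma-\mu)y_1+y_1^3]-\varepsilon y_2(\mu y_1-y_1^3+y_2)\\
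&\le-(\sigma-\mu-\varepsilon\mu^2)y_1^2-y_1^4-(1-\varepsilon)y_1^6-\tfrac12\varepsilon y_2^2 .
\end{align*}
So (\ref{dissipation}) holds for small $\varepsilon$. By Theorem \ref{T3}, the origin is globally asymptotically stable for every $\rho>0$, and $|x(k)|=O(k^{-\alpha})$.

If instead $\mu>2\cos(\alpha\pi/2)$, the Jacobian at $0$ has an eigenvalue with argument less than $\alpha\pi/2$ in modulus. For small $\rho$ this eigenvalue equals $(1-z_0)^\alpha$ with $|z_0|<1$, and the linearized system is unstable. The global criterion therefore reaches the threshold of linear stability for all gains $\rho$.
\end{example}

\begin{example}\label{E2}
This example needs a multiplier with nonconstant curl. Let $J$ be the planar rotation by $\pi/2$, let $0<\alpha\le\frac12$, and consider (\ref{system}) with
\[
f(y)=\big[\tfrac12s^2(y)-\tfrac14\big]y+s(y)Jy,\qquad s(y)=\cos\big[\tfrac14\log(1+|y|^2)\big].
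\]
Solutions exist, because $y\T[y-f(y)]\ge\frac34|y|^2$ makes $y\mapsto y-f(y)$ surjective. The equation $\dot x=f(x)$ has infinitely many limit cycles, namely the circles on which $s^2=\frac12$.

Take $V=0$ and $g(y)=y-\frac12s(y)Jy$. Since $|y||\operatorname{grad}s|\le\frac12$, we have $\|g'-I+\frac12sJ\|\le\frac14$. Hence $S_g\succeq\frac34I$ and $\|\Omega_g\|\le\frac34$, so $g\in\Ma$. Also $\mathcal E(y)=|y|^2$ and $g\T f=-\frac14|y|^2$. Theorem \ref{T3} gives global asymptotic stability under all three definitions.

A multiplier of the form $\phi=\operatorname{grad}V+cJy$, with $c$ constant and $V$ convex and minimal at $0$, cannot satisfy $\phi\T f<0$ for all $y\ne0$. Indeed, on a circle where $s=\pm1$ we have $f=\frac14y\pm Jy$, so the mean of $\phi\T f$ over that circle is at least $\pm c|y|^2$, and both signs occur. Thus this system is not covered by combining (\ref{convex}) with the linear multipliers of Remark \ref{R3}.
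\end{example}

\begin{example}\label{E3}
With $s$ and $J$ as in Example \ref{E2}, consider
\[
{}^{\rm C}_a\nabla_k^{\beta}x(k)=-\big[1+|x(k)|^2\big]x(k)+\tfrac12s(x(k))Jx(k).
\]
The right side is $-g(x(k))$, where $g$ is neither a gradient nor globally Lipschitz. As $|y|^2y$ is the gradient of a convex function, the bounds $S_g\succeq\frac34I$ and $\|\Omega_g\|\le\frac34$ remain valid. Theorem \ref{T4} with $\sigma=1$ gives global asymptotic stability for $1<\beta<\frac32$.
\end{example}

\section{Conclusions}\label{S5}

The Lyapunov inequalities for the three nabla fractional differences have been extended from convex gradients to nonlinear multipliers satisfying the curl condition (\ref{class}), with the optimal constant $\cot(\alpha\pi/2)$. The extension needs a nonnegative memory term, which was given explicitly. It yields stability criteria that depend on the order, both below and above order one. Two questions remain open. The first is to describe all admissible nonlinear multipliers, since (\ref{class}) is only known to be sufficient and (\ref{pointwise}) is only necessary. The second is whether the linear rate in (\ref{dissipation}) can be replaced by a general class $\mathcal K$ rate when $g$ is not a gradient.

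\end{document}
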